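# A BUNDLE METHOD FOR THE METRIC HELD–KARP BOUND WITH AN ITERATION COUNT INDEPENDENT OF THE NUMBER OF CITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Held–Karp bound for the symmetric traveling salesman problem is the maximum of a nonsmooth concave function with one variable per city. We show that, for metric distances, it can be approximated within a factor $1+\varepsilon$ by a number of bundle iterations that depends on $\varepsilon$ alone. The classical scheme is changed in two places. The stabilizing term is the Laplacian form of a short auxiliary graph, and the spanning tree oracle works on a reduced instance, behind a filter that limits degrees. For the shortest path metric of a graph with $n$ vertices and $m$ edges, the resulting deterministic algorithm reads the edges $O(\varepsilon^{-17}\log^4(1/\varepsilon))$ times and, for fixed $\varepsilon$, stores $O(n)$ numbers. For fixed $\varepsilon$, a randomized variant needs $O(m+n(\log\log n)^{O(1)})$ expected arithmetic operations. In contrast, methods that start at zero and move in the span of the 1-tree subgradients need $\Omega(\log n)$ oracle calls even for cities on a line.

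**Key words.** nondifferentiable optimization, bundle methods, Lagrangian relaxation, traveling salesman problem

**AMS subject classifications.** 90C27, 90C25, 68W25

## 1. Introduction and conceptual ideas.

Let $G=(V,E)$ be a connected undirected graph with $n\ge3$ vertices (the *cities*), $m$ edges, and lengths $c_e>0$. Let $d$ be its shortest path metric. A complete table of distances that satisfies the triangle inequality is a special case.

Fix a city $r$. A *1-tree* consists of a spanning tree on $V\setminus\{r\}$ and two edges at $r$, where all pairs of cities may serve as edges. We study the problem

$$\text{maximize }\ \phi(\lambda):=\min_{T\text{ a 1-tree}}\Big\{\sum_{uv\in T}d(u,v)+\sum_{v\in V}\lambda_v(\deg_T(v)-2)\Big\},\qquad \lambda\in\mathbb R^V. \tag{1.1}$$

Its optimal value HK is the *Held–Karp bound* on the length of a shortest tour [10].

By a *fractional tour* we mean a multigraph on $V$, with lengths $c_{uv}\ge d(u,v)$ and weights $x_{uv}\ge0$, in which every cut has weight at least 2. Its cost is $c^Tx$. It is known [6], [10] that

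$$\mathrm{HK}=\text{the minimal cost of a fractional tour.} \tag{1.2}$$

**1.1. Ascent methods.** One minimum spanning tree computation yields $\phi(\lambda)$ and a subgradient. Held and Karp [11] used this oracle in a subgradient method, and (1.1) has been a standard problem of nonsmooth optimization ever since.

Schramm and Zowe [19, §4.2] applied their bundle trust region algorithm BT to instances with 100 to 2116 cities. It stopped after 58 to 713 oracle calls. A subgradient variant reached slightly weaker bounds after 78 to 264 calls, with no visible dependence on $n$. The general efficiency estimates for such methods (see, e.g., [15]) grow polynomially with $n$ when applied to (1.1). The lack of a satisfactory rate for the Held–Karp procedure is pointed out in [16].

This raises the question whether *a fixed number of spanning tree computations can give a fixed relative accuracy, however many cities there are*. A possible tool appears in [19, §1.3], which proposes to adapt the quadratic stabilizing term to the function at hand.

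**1.2. Approximation schemes.** The fast algorithms with guarantees work with the cut formulation (1.2) and multiplicative weights [18]. Chekuri and Quanrud [3] obtain a $(1+\varepsilon)$-approximation in randomized time $O(m\log^4n/\varepsilon^2)$. Koh, Weinstein, and Yingchareonthawornchai [16] give a parallel algorithm with work $m/\varepsilon^4$ and depth $1/\varepsilon^4$, both up to polylogarithmic factors. In all these schemes the bound on the number of iterations grows with $n$.

The cost of an oracle call can also be measured in *passes*. A pass reads the edge list once, in arbitrary order, and a minimum spanning tree is found in one pass with $O(n)$ storage. This gives the length of a shortest tour within a factor 2. Chen, Khanna, and Tan [4] reach the factor 1.96 with two passes and nearly linear storage. For bipartite matching, approximation schemes with a number of passes independent of $n$ are known; see, e.g., [1]. We know of no such scheme for HK.

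**1.3. Results and concept.** We answer the question of §1.1 affirmatively, with no assumption on the dimension or structure of the metric. Arithmetic operations on real numbers, including rounding to an integer, have unit cost.

THEOREM 1.1. *For every $0<\varepsilon\le\frac12$, a deterministic algorithm computes multipliers $\lambda$ and a fractional tour $x$ with*

$$\phi(\lambda)\le \mathrm{HK}\le c^Tx\le(1+\varepsilon)\phi(\lambda).$$

*It stores $n\,\varepsilon^{-O(1)}$ numbers. After four preparatory passes it makes $O(\varepsilon^{-17}\log^4(1/\varepsilon))$ bundle iterations. Each iteration uses one pass, one minimum spanning tree computation, and one linear system with a fixed Laplacian matrix.*

THEOREM 1.2. *For every $0<\varepsilon\le\frac12$, a randomized algorithm computes multipliers $\lambda$ and a number $B\le\phi(\lambda)$ in expected time*

$$\big(m+n(\log\log n)^{O(1)}\big)\,\varepsilon^{-O(1)},$$

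*such that $B\ge(1-\varepsilon)\mathrm{HK}$ with probability at least $\frac12$.*

For fixed $\varepsilon$ this is linear time, unless $G$ is extremely sparse. The dependence on $\varepsilon$ is much worse than in [3], and we make no claim about practical performance. The theorems do not concern BT in its original form, for which no bound independent of $n$ holds (§5.1).

The idea is as follows. For a connected graph $H$ on the cities, consider the form

$$\lambda^TQ\lambda:=\sum_{uv\in H}\frac{(\lambda_u-\lambda_v)^2}{c_{uv}}. \tag{1.3}$$

Optimal multipliers can be chosen with $|\lambda_u-\lambda_v|\le d(u,v)$, so their squared norm is at most the length $c(H)$. The subgradient that belongs to a tree $T\subset H$ is essentially the divergence of a unit flow on the edges of $T$, so its squared dual norm is about $c(T)$. The usual estimate of the iteration count is therefore free of $n$ if $c(H)=O(\mathrm{HK})$ and only edges of $H$ matter.

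For general metrics, no such short graph preserves the distances. Three devices overcome this.

(i) Every metric is approximated by a graph which may be dense, but in which *every spanning tree is short*.

(ii) After a cheap contraction, each edge of this graph either belongs to a short graph $H$ or forms an equilateral triangle with two edges of $H$.

(iii) The oracle limits how often an edge of $H$ is used by such triangles. The tree it returns need not be minimal, but its value is almost attained by $\phi$ at another, explicitly given point.

The charging argument behind (i) is related to those for light spanners [2], [8], [17], where widely separated scales and the distinction between high and low degrees also occur. Greedy oracles with bounded load are used for matching in [1], and Laplacian systems drive the flow algorithm of [5]. Our lower bounds come from growing moats, as in [7]. The estimate for Null Steps follows [15] and [19, Prop. 2.9].

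Section 2 constructs the reduced instance and $H$. Section 3 states the algorithm and proves Theorem 1.1, and §4 proves Theorem 1.2. Section 5 contains an example and an application.

Notation: $T_0$ is a minimum spanning tree of $G$, found in the first pass, and $M:=c(T_0)$. Note that $M\le\phi(0)\le\mathrm{HK}$. We write $\alpha_+:=\max\{\alpha,0\}$, and $O(\cdot)$ hides absolute constants. In §§2–4 the number $1/\varepsilon$ is an integer, at least 25. We prove the theorems with accuracy $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

## 2. The reduced instance and the bilinear form.

**2.1. A graph with short spanning trees.** In the next statement, $L$ ranges over a finite set of positive numbers.

PROPOSITION 2.1. *There is a graph $G'$ on $V$, consisting of $T_0$ and of sets $E_L$ of edges of length $L$, with the following properties. Here $R_L$ is the set of ends of the edges in $E_L$.*

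(i) *Every edge $uv$ of $G'$ has length at least $d(u,v)$.*

(ii) *$d_{G'}(u,v)\le(1+36\varepsilon)c_{uv}$ for all $uv\in E$ with $c_{uv}>\varepsilon M/n$.*

(iii) *$\sum_L L|R_L|\le WM$, where $1\le W=O(\varepsilon^{-3}\log(1/\varepsilon))$.*

*Moreover, $\sum_L|R_L|=O(n/\varepsilon^3)$. After the second pass, a data structure of size $O(n/\varepsilon^3)$ either discards a given edge of $G$ or converts it into an edge of some $E_L$. All edges of the sets $E_L$ arise in this way.*

*Proof.* Put $q:=3/\varepsilon$ and $J:=\lceil\log_{1+\varepsilon}q\rceil$. The *scales* are the numbers

$$\rho=\frac{\varepsilon M}{n}(1+\varepsilon)^a q^i\le 2M\qquad(a=0,\dots,J-1,\quad i=0,1,\dots).$$

Assign to each edge with $\varepsilon M/n<c_e\le M$ the smallest scale $\rho\ge c_e$. Then $\rho\le(1+\varepsilon)c_e$. The other edges are discarded; those longer than $M$ satisfy (ii) because of $T_0$.

We regard graphs as continua, each edge being an interval of the given length. A walk around $T_0$ is a nonexpansive map $\gamma:[0,2M]\to T_0$. Choose $\xi_v$ with $\gamma(\xi_v)=v$ for each city $v$. The *slots* of scale $\rho$ are the multiples of $\varepsilon\rho$ in $[0,2M]$, and $\sigma(v)$ is the largest slot not exceeding $\xi_v$. There are $O(M/(\varepsilon\rho))$ slots, and those of scale $q\rho$ are among those of scale $\rho$.

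In the second pass we make a *list* for each scale $\rho$ and each of its slots $\sigma$. It records the distinct slots $\sigma(v)$ for which an edge $uv$ of scale $\rho$ has $\sigma(u)=\sigma$. The list is cut off at $2^i$ entries, where $i$ is the exponent of $q$ in $\rho$. Since $q\ge4$, all lists together have size $O(n/\varepsilon^3)$.

Start with $G'=T_0$. For each fixed $a$, treat the scales in the order $i=0,1,\dots$. On reaching the scale $\rho$ we have a tree $\Gamma^-$, a nonexpansive map $\iota:\Gamma^-\to G'$, and for each slot $\sigma$ a point $p^-(\sigma)\in\Gamma^-$ with

$$d_{G'}\big(\gamma(\sigma),\iota p^-(\sigma)\big)\le\varepsilon\rho. \tag{2.1}$$

For $i=0$ take $\Gamma^-=T_0$ and $p^-=\gamma$. We write $|\Gamma|$ for the length of a tree $\Gamma$.

*Step 1: Pruning.* Choose a root in $\Gamma^-$. Let $\Gamma$ be the subtree formed by the root and all points that have a descendant at distance at least $\varepsilon\rho$. Let $b$ be the number of its leaves other than the root. A path of length $\varepsilon\rho$ has been removed below each of them, so

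$$|\Gamma|\le|\Gamma^-|-b\varepsilon\rho. \tag{2.2}$$

The root, the leaves, and the branch points are the *junctions*. They divide $\Gamma$ into at most $2b$ *segments*. The *nodes* of $\Gamma$ are the junctions and the points whose distance from the upper end of their segment is a multiple of $\varepsilon\rho$.

Let $p(\sigma)$ be the first node on the way from $p^-(\sigma)$ to the root. It is reached within distance $2\varepsilon\rho$. With $p(v):=p(\sigma(v))$ we obtain

$$d_{G'}\big(\gamma(\sigma),\iota p(\sigma)\big)\le3\varepsilon\rho,\qquad d_{G'}\big(v,\iota p(v)\big)\le4\varepsilon\rho. \tag{2.3}$$

For each node $z\in p(V)$, choose a city $v$ with $p(v)=z$ as its *representative*.

*Step 2: New edges.* Put $\bar\rho:=(1+25\varepsilon)\rho\le2\rho$ and $L:=(1+16\varepsilon)\rho$. Let $uv$ be an edge of scale $\rho$.

If $d_\Gamma(p(u),p(v))\le\bar\rho$, discard it. In this case (2.3) gives $d_{G'}(u,v)\le(1+33\varepsilon)\rho$.

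Otherwise put into $E_L$ an edge of length $L$ between the representatives of $p(u)$ and $p(v)$, and call these two nodes *marked*. By (2.3), the representatives are within $8\varepsilon\rho$ of $u$ and $v$, respectively, in the graph built before this scale. Hence (i) follows by induction, and $d_{G'}(u,v)\le(1+32\varepsilon)\rho$. In both cases (ii) holds. In the second case we also have

$$d_{G'}\big(\iota p(u),\iota p(v)\big)\le(1+24\varepsilon)\rho=\bar\rho-\varepsilon\rho. \tag{2.4}$$

*Step 3: Exchange.* A node $z$ is *interior* if its distance from every junction exceeds $\bar\rho$. The closed ball $I_z$ of radius $\bar\rho$ about $z$ is then an interval inside one segment. An interior node $z$ is *active* if some slot $\sigma$ with $p(\sigma)=z$ has in its list a slot $\sigma'$ with $p(\sigma')\notin I_z$. Choose one such node $z':=p(\sigma')$ as the *partner* of $z$.

Take a maximal set of active nodes with pairwise disjoint intervals. Each partner lies in at most one of these intervals, and never in its own. These conflicts form a loopless digraph with outdegrees at most one, which can be colored with three colors. Hence there is a subset $Z$, comprising at least one third of the chosen nodes, such that no partner of a node of $Z$ lies in $\bigcup_{z\in Z}I_z$.

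For each $z\in Z$, remove the two open halves of $I_z$ from $\Gamma$. This leaves $2|Z|+1$ components, among them the isolated points $z$. Join each $z$ to its partner by a new edge of length $\bar\rho-\varepsilon\rho$. The result is a forest with $|Z|+1$ components. Restoring $|Z|$ suitable halves gives a tree $\Gamma^+$ with

$$|\Gamma^+|=|\Gamma|-|Z|\varepsilon\rho. \tag{2.5}$$

By (2.4), $\iota$ extends nonexpansively over the new edges. If $p(\sigma)$ lies in a half of $I_z$ that was not restored, move it to $z$. The first distance in (2.3) is then at most $3\varepsilon\rho+2\rho\le\varepsilon q\rho$. Thus $\Gamma^+$ satisfies (2.1) at the next scale $q\rho$.

*Step 4: Counting.* The number of marked nodes is $|R_L|$. They are of three kinds.

(a) There are $O(b/\varepsilon)$ marked nodes that are not interior, since each lies within $\bar\rho$ of an end of its segment. (If $b=0$, no node is marked.)

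(b) There are $O(|Z|/\varepsilon)$ active nodes, by the maximality in Step 3.

(c) Let $z$ be marked and interior, but not active. There is an edge $uv$ of scale $\rho$ with $p(u)=z$ and $p(v)\notin I_z$. The slot $\sigma(v)$ is missing from the list of $\sigma(u)$, so this list is full. All its $2^i$ entries are mapped by $p$ into $I_z$. A given node lies in $I_z$ for only $O(1/\varepsilon)$ interior nodes $z$. Hence there are $O(2^{-i}M/(\varepsilon^2\rho))$ nodes of this kind.

Together with (2.2) and (2.5), this gives

$$L|R_L|=O(\varepsilon^{-2})\big(|\Gamma^-|-|\Gamma^+|+2^{-i}M\big).$$

The differences telescope, so the sum over $i$ is $O(M/\varepsilon^2)$. Summing over the $J$ values of $a$ proves (iii).

Finally, $|\Gamma^-|\le M$ and (2.2) show that $\Gamma$ has $O(M/(\varepsilon\rho))$ nodes. The data structure consists of the trees $\Gamma$, the maps $p$ on the slots, the representatives, and the numbers $\xi_v$. It has size $O(n/\varepsilon^3)$ and is computed from $T_0$ and the lists alone. □

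From now on, a pass over $G$ also serves as a pass over the sets $E_L$.

**2.2. Hubs and spokes.** Put $D:=\lceil W/\varepsilon\rceil$. The third pass treats each $L$ separately. Initially, every city of $R_L$ is *free* and has an empty *waiting list*. When $uv\in E_L$ is read and $v$ is free, enter $v$ in the waiting list of $u$, unless it is already there. Do the same with $u$ and $v$ exchanged.

As soon as the waiting list of a city $u$ has $D$ entries, call $u$ a *center*. Each listed city $v$ is then *tied* to $u$, and the edge $vu$ is its *spoke*, with *outer end* $v$. A tied city is no longer free and leaves all waiting lists for this $L$.

There are at most $|R_L|/D$ centers for $L$. At the end of the pass, every edge of $E_L$ with a free end is recorded in a waiting list, and these lists have at most $D|R_L|$ entries in total. The edges of $E_L$ with two tied ends are called *dense*.

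In the fourth pass we build a forest $F_L$ on the centers for $L$. If the centers of the two ends of a dense edge are not yet connected in $F_L$, join them by an edge of length $3L$. This length is at least their distance. Let $F$ consist of all $F_L$ and of the edges of $T_0$ of length at most $\varepsilon M/n$. Then

$$c(F)\le 3WM/D+\varepsilon M\le4\varepsilon M. \tag{2.6}$$

Identify the cities in each component of $F$. This turns $G'$ into a multigraph $\hat G$ on a vertex set $\hat V$; loops will do no harm. We keep the names of cities and edges. The image of a center for $L$ is called a *hub* for $L$.

Let $H\subset\hat G$ consist of $T_0\setminus F$, the spokes, and the edges recorded in the waiting lists. It is connected and has $n\varepsilon^{-O(1)}$ edges. Up to duplicates, every edge of $G'$ lies in $F$, lies in $H$, or is dense. The construction gives

$$c(H)\le M+(D+1)WM=O(W^2M/\varepsilon), \tag{2.7}$$

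$$\sum_L L\cdot(\text{number of hubs for }L)\le\varepsilon M, \tag{2.8}$$

(2.9) each dense edge $uv$ of length $L$ has two distinct spokes $us$ and $vs$, of length $L$, with a common hub $s$.

We work in the space of all $\lambda\in\mathbb R^{\hat V}$ with $\lambda_r=0$. There the form (1.3) is positive definite. Put $\|\lambda\|^2:=\lambda^TQ\lambda$ and $\|g\|_*^2:=g^TQ^{-1}g$.

## 3. The bundle algorithm.

**3.1. Cutting planes and bounds.** Lower bounds will come from weights $y_S\ge0$ on the nonempty sets $S\subset V\setminus\{r\}$. Write

$$|y|:=\sum_Sy_S,\qquad y(u|v):=\sum_{S:\,u\in S,\ v\notin S}y_S,\qquad y(u,v):=y(u|v)+y(v|u).$$

Both $y(\cdot|\cdot)$ and $y(\cdot,\cdot)$ satisfy the triangle inequality. The following lemma is standard duality.

LEMMA 3.1. *If $y(u,v)\le c_{uv}$ for all $uv\in E$, then $\lambda_v^\circ:=-\sum_{S\ni v}y_S$ satisfies $\phi(\lambda^\circ)\ge2|y|$.*

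*Proof.* By the triangle inequality, $y(u,v)\le d(u,v)$ for all pairs. Let a 1-tree have $i_S$ edges inside $S$ and $j_S$ edges leaving $S$. Its value in (1.1) is at least

$$\sum_Sy_S\big(j_S-(2i_S+j_S-2|S|)\big)=2\sum_Sy_S(|S|-i_S).$$

Since $r\notin S$, we have $i_S\le|S|-1$. □

An *arc* is an oriented edge of $\hat G$. We call an affine function *admissible* if it is given in the form

$$\ell(\lambda)=\sum_{\text{arcs }a}x_a\big(c_a+\lambda_{\mathrm{head}(a)}-\lambda_{\mathrm{tail}(a)}\big)=c^Tx+g^T\lambda, \tag{3.1}$$

where $x\ge0$ and every nonempty $S\subset\hat V\setminus\{r\}$ is left by arcs of total weight at least 1. These functions are our cutting planes. Convex combinations of them are again admissible. We fix the parameter of the stabilizing term as $t:=c(H)/(\varepsilon M)$ and put

$$U(\ell):=\max_\lambda\Big\{\ell(\lambda)-\frac1{2t}\|\lambda\|^2\Big\}=c^Tx+\frac t2\|g\|_*^2. \tag{3.2}$$

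LEMMA 3.2. *An admissible $\ell$ and the maximizer in (3.2) yield a fractional tour of cost at most $U(\ell)+9\varepsilon M$. In particular, $U(\ell)\ge\mathrm{HK}-9\varepsilon M$.*

*Proof.* The maximizer satisfies $g=Q\lambda/t$, and $U(\ell)=c^Tx+\|\lambda\|^2/(2t)$. On each edge $uv\in H$, add to $x$ the weight $|\lambda_u-\lambda_v|/(tc_{uv})$, directed toward the end with the smaller multiplier. This cancels the linear part of (3.1), so the result is a circulation. Every nonempty set that avoids $r$ has outflow at least 1, and hence also inflow at least 1. The added cost is

$$\frac1t\sum_{uv\in H}|\lambda_u-\lambda_v|\le\frac{\|\lambda\|^2+c(H)}{2t}=\frac{\|\lambda\|^2}{2t}+\frac{\varepsilon M}2.$$

Now forget the orientations, undo the contraction, and give each edge of $F$ the weight 2. Every cut of $V$ either contains an edge of $F$ or is a cut of $\hat V$. By (2.6), the last step costs at most $8\varepsilon M$. □

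**3.2. The oracle.** For given $\lambda$, define

$$w_{uv}:=c_{uv}+\lambda_u+\lambda_v\quad(uv\in\hat G),\qquad o_{uv}:=\big(|\lambda_u-\lambda_v|-c_{uv}\big)_+\quad(uv\in H).$$

Put $\Delta:=\lceil18W/\varepsilon^2\rceil$. A dense edge can be viewed as a connection between its two spokes. For each $L$ and each integer $j$ with $|j|\le4/\varepsilon$, the oracle grows a forest $P_{L,j}$ whose vertices are the spokes of length $L$. Initially these forests have no edges.

(3.3) **Oracle at $\lambda$:**

(1) Declare every spoke $h$ with $o_h>c_h$ *closed*, and all other spokes *open*.

(2) Make one pass. Treat each dense edge $uv$, of length $L$ and with hub $s$, as follows.

&emsp;(a) If one of its spokes is closed, skip it.

&emsp;(b) Otherwise let $j:=\lfloor(\lambda_u+\lambda_v-2\lambda_s)/(\varepsilon L)\rfloor$. If its spokes lie in different components of $P_{L,j}$, *keep* the edge and add it to $P_{L,j}$.

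&emsp;(c) Close any spoke that now belongs to $\Delta$ kept edges.

(3) Compute a minimum spanning tree $T$, for the weights $w$, of the graph formed by $H$ and the kept edges.

(4) Give weight 1 to the edges of $T$, directed toward $r$. Add weight 3 on each $h\in H$ with $o_h>0$, directed toward the end with the smaller multiplier. Return the admissible function $\ell$ that belongs to these weights.

An open spoke $us$ has $|\lambda_u-\lambda_s|\le2L$, so the index $j$ in (2)(b) is in the required range. At most $9|R_L|/\varepsilon$ edges of length $L$ are kept. Hence the spokes closed in (2)(c) have total length at most $18WM/(\varepsilon\Delta)\le\varepsilon M$. Including those closed in (1), we get

$$\sum_{h\text{ closed}}c_h\le\sum_{h\in H}o_h+\varepsilon M. \tag{3.4}$$

Let $e(v)$ be the first edge on the path in $T$ from $v$ to $r$. At the point where the oracle was called,

$$\ell(\lambda)=\sum_{v\ne r}\big(w_{e(v)}-2\lambda_v\big)-3\sum_{h\in H}o_h. \tag{3.5}$$

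The oracle has two properties. First, the slope of $\ell$ is bounded, whatever $\lambda$ may be.

LEMMA 3.3. *The gradient $g$ of $\ell$ satisfies*

$$\|g\|_*^2\le\kappa^2:=32\,c(H)+4\Delta WM=O(W^2M/\varepsilon^2).$$

*Proof.* For each dense edge of $T$, write $\mu_u-\mu_v=(\mu_u-\mu_s)+(\mu_s-\mu_v)$. Then

$$g^T\mu=\sum_{h=uv\in H}f_h(\mu_u-\mu_v)\quad\text{with}\quad|f_h|\le4+n_h,$$

where $n_h\le\Delta$ counts the dense edges of $T$ that have $h$ as a spoke. Being a tree, $T$ contains at most $|R_L|$ dense edges of length $L$. Thus $\sum_hc_hn_h\le2WM$. By the Cauchy–Schwarz inequality,

$$\|g\|_*^2\le\sum_hc_hf_h^2\le32\,c(H)+2\Delta\sum_hc_hn_h\le\kappa^2.\qquad\square$$

Second, $\ell(\lambda)$ is almost a valid lower bound, although the oracle ignores edges. Put $\theta:=(1+\varepsilon)(1+36\varepsilon)$.

LEMMA 3.4. *From the outcome of (3.3) one obtains, without a further pass, multipliers $\lambda^\circ\in\mathbb R^V$ and a number $B$ with*

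$$\phi(\lambda^\circ)\ge B\ge\big(\ell(\lambda)-4\varepsilon M\big)/\theta.$$

*Proof.* Give each $v\in\hat V$ a *delay* $\delta_v$, the sum of the following terms:

(i) $o_h/2$ for each $h\in H$ with $o_h>0$ of which $v$ is the end with the smaller multiplier;

(ii) $c_h$ for each closed spoke $h$ with outer end $v$;

(iii) $L$ for each $L$ for which $v$ is a hub.

By (2.8) and (3.4),

$$\sum_v\delta_v\le\frac32\sum_{h\in H}o_h+2\varepsilon M. \tag{3.6}$$

Say that $v$ is *awake* at time $\tau\in\mathbb R$ if $\tau\ge\lambda_v+\delta_v$. Let $T_\tau$ be the forest on $\hat V$ formed by the edges $e\in T$ with $w_e\le2\tau$. For $S\not\ni r$, let $y_S$ be the measure of the set of times at which $S$ is a component of $T_\tau$ and all its vertices are awake.

*The value of $y$.* Fix $\tau$ and a component $S$ of $T_\tau$, and consider

$$\sum_{v\in S\setminus\{r\}}\big(\mathbf 1[\lambda_v+\delta_v\le\tau]-\mathbf 1[w_{e(v)}\le2\tau]\big).$$

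The subtracted terms add up to $|S|-1$. Hence the sum equals 1 if $r\notin S$ and all of $S$ is awake, and it is at most 0 otherwise. Sum over the components and integrate over $\tau$. With (3.5) and (3.6) this gives

$$2|y|\ge\sum_{v\ne r}\big(w_{e(v)}-2\lambda_v-2\delta_v\big)\ge\ell(\lambda)-4\varepsilon M. \tag{3.7}$$

*The edges of $H$.* Suppose that $u$ and $v$ are joined by a path of kept edges and edges of $H$, all of weight at most $\omega$. Since $T$ is a minimum spanning tree, they lie in one component of $T_\tau$ for $\tau\ge\omega/2$. Therefore

$$y(u|v)\le\big(\omega/2-\lambda_u-\delta_u\big)_+. \tag{3.8}$$

For $uv\in H$ we may take $\omega=w_{uv}$. Let $\delta'_u$ be the part of $\delta_u$ that comes from (ii) and (iii). Because of (i),

$$y(u|v)\le\Big(\frac{c_{uv}+\lambda_v-\lambda_u}2-\delta_u\Big)_+\le(c_{uv}-\delta_u')_+. \tag{3.9}$$

If $o_{uv}=0$, the middle expression and its counterpart for $y(v|u)$ add up to at most $c_{uv}$. If $o_{uv}>0$, one of them vanishes and the other is at most $c_{uv}$. Thus $y(u,v)\le c_{uv}$.

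*The dense edges.* Let $us$ be a spoke of length $L$. By (3.9), (ii), and (iii),

$$y(s|u)=0,\qquad y(u|s)\le L,\qquad y(u|s)=0\ \text{ if the spoke is closed.}$$

For a dense edge $uv$ with hub $s$, it follows from (2.9) that

$$y(u|v)\le y(u|s)+y(s|v)=y(u|s)\le L,$$

and likewise $y(v|u)\le y(v|s)\le L$. If one of the two spokes is closed at the end of the pass, one of these quantities is zero, and $y(u,v)\le L$.

Otherwise the edge reached step (2)(b), so its spokes are connected in $P_{L,j}$. The edges of the connecting path have the same length, the same hub, and the same index $j$ as $uv$. Their weights are thus at most $w_{uv}+\varepsilon L$, and (3.8) gives

$$y(u|v)\le\tfrac12\big((1+\varepsilon)L+\lambda_v-\lambda_u\big)_+,\qquad y(v|u)\le\tfrac12\big((1+\varepsilon)L+\lambda_u-\lambda_v\big)_+.$$

If both brackets are nonnegative, the two bounds add up to $(1+\varepsilon)L$. If not, one of the quantities is zero and the other is at most $L$. In all cases $y(u,v)\le(1+\varepsilon)L$.

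*Return to $G$.* Regard the sets $S$ as subsets of $V$. Then $y(u,v)=0$ on $F$, and we have shown that $y(u,v)\le(1+\varepsilon)d_{G'}(u,v)$ for all pairs. For $uv\in E$ with $c_{uv}>\varepsilon M/n$, Proposition 2.1(ii) gives $y(u,v)\le\theta c_{uv}$. The ends of any shorter edge are joined in the minimum spanning tree $T_0$ by edges of $F$, so $y(u,v)=0$ there. Apply Lemma 3.1 to $y/\theta$, put $B:=2|y|/\theta$, and use (3.7). □

**3.3. The overall algorithm.** Our $t$ is so large that the stability center can stay at the origin. In the terminology of [19], all steps are Null Steps.

(3.10) **Algorithm:**

(0) Construct $\hat G$ and $H$ as in §2. Call the oracle at $\lambda^0:=0$ to get $\ell^0$. Put $\mathcal B_1:=\{\ell^0\}$ and $k:=1$.

(1) Compute the maximizer $\lambda^k$ and the value $v_k$ of

$$\max_\lambda\Big\{\min_{\ell\in\mathcal B_k}\ell(\lambda)-\frac1{2t}\lambda^TQ\lambda\Big\}.$$

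The Kuhn–Tucker multipliers give an *aggregate* $\bar\ell^k\in\operatorname{conv}\mathcal B_k$ with $U(\bar\ell^k)=v_k$, for which $\lambda^k$ is the maximizer in (3.2).

(2) Call the oracle at $\lambda^k$ to get $\ell^k$. Put $\beta_k:=\max_{0\le i\le k}\ell^i(\lambda^i)$.

(3) If $v_k-\beta_k\le\varepsilon M$, stop. Return the fractional tour of Lemma 3.2 for $\bar\ell^k$, and the multipliers of Lemma 3.4 for a call that attains $\beta_k$.

(4) Choose a finite set $\mathcal B_{k+1}\subset\operatorname{conv}\{\ell^0,\dots,\ell^k\}$ that contains $\bar\ell^k$ and $\ell^k$. Increase $k$ by 1 and go to (1).

**3.4. Convergence analysis.** It remains to count the steps.

PROPOSITION 3.5. *Algorithm (3.10) stops after at most*

$$K:=\Big\lceil\frac{8t\kappa^2}{\varepsilon M}\Big\rceil=O(W^4/\varepsilon^5)=O\big(\varepsilon^{-17}\log^4(1/\varepsilon)\big)$$

*iterations.*

*Proof.* Put $\eta_k:=v_k-\beta_k$, and suppose that the algorithm does not stop in iteration $k$. Let $\bar g$ and $g$ be the gradients of $\bar\ell^k$ and $\ell^k$. Both have dual norm at most $\kappa$. Further, $\bar\ell^k(\lambda^k)\ge v_k$ and $\ell^k(\lambda^k)\le\beta_k$. For $0\le\nu\le1$, expansion of (3.2) gives

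$$\begin{aligned}v_{k+1}&\le U\big((1-\nu)\bar\ell^k+\nu\ell^k\big)\\&=v_k+\nu\big(\ell^k(\lambda^k)-\bar\ell^k(\lambda^k)\big)+\tfrac12t\nu^2\|g-\bar g\|_*^2\\&\le v_k-\nu\eta_k+2t\kappa^2\nu^2.\end{aligned}$$

In particular, the $\eta_k$ do not increase. Since $\eta_1\le U(\ell^0)-\ell^0(0)\le t\kappa^2/2$, we may choose $\nu=\eta_k/(4t\kappa^2)$ and obtain

$$\eta_{k+1}\le\eta_k-\eta_k^2/(8t\kappa^2).$$

As long as the $\eta_k$ are positive, $1/\eta_k$ therefore grows by at least $1/(8t\kappa^2)$ per step. Hence $\eta_k\le8t\kappa^2/k$. The order of $K$ follows from (2.7) and Lemma 3.3. □

*Proof of Theorem 1.1.* Let $X$ be the cost of the fractional tour returned, and let $\lambda^\circ$ be the multipliers. By Lemmas 3.2 and 3.4 and the stopping rule,

$$X\le v_k+9\varepsilon M\le\beta_k+10\varepsilon M\le\theta\,\phi(\lambda^\circ)+14\varepsilon M.$$

Since $M\le\mathrm{HK}\le X$, this gives $X\le(1+O(\varepsilon))\phi(\lambda^\circ)$.

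Choose $\mathcal B_{k+1}=\{\bar\ell^k,\ell^k\}$. Then step (1) requires one new system with the matrix $Q$ and a one-dimensional quadratic minimization. The system can be solved by conjugate gradients in linear storage. The data of §2, the forests of the oracle, and the at most $K+1$ oracle answers occupy $n\varepsilon^{-O(1)}$ numbers. □

## 4. Running time.

To solve the linear systems quickly, we use the following result of Jambulapati and Sidford [12]. Let $Q$ be the Laplacian of a graph with $N$ edges and polynomially bounded weights. For given $g$ and $0<\eta\le\frac12$, one can compute a random vector $\lambda$ with

$$\mathbb E\,\|\lambda-Q^{-1}g\|^2\le\eta^2\|Q^{-1}g\|^2 \tag{4.1}$$

in expected time $O(N(\log\log N)^{O(1)}\log(1/\eta))$, where $\|\cdot\|$ is the norm defined by $Q$.

The lengths in $H$ lie between $\varepsilon M/n$ and $4M$, so the result applies if $\varepsilon\ge1/n$. For smaller $\varepsilon$, exact solution takes time $\varepsilon^{-O(1)}$.

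*Proof of Theorem 1.2.* The errors are easiest to control if the aggregation weights are fixed in advance. For $k=0,\dots,K-1$, put

$$\mu^k:=\frac tKQ^{-1}(g^0+\dots+g^{k-1}),$$

where $g^i$ is the gradient of $\ell^i$. Then $\|\mu^k\|\le t\kappa$. Approximate $\mu^k$ by (4.1) with $\eta=1/K$. If the approximation has norm greater than $t\kappa$, scale it back to that norm; this does not increase the error. Call the oracle at the resulting point $\lambda^k$ to get $\ell^k$.

Let $\bar\ell$ be the average of $\ell^0,\dots,\ell^{K-1}$. Expanding $\|g^0+\dots+g^{K-1}\|_*^2$, and using Lemmas 3.2 and 3.3, we find

$$\frac1K\sum_k\ell^k(\mu^k)=U(\bar\ell)-\frac t{2K^2}\sum_k\|g^k\|_*^2\ge\mathrm{HK}-9\varepsilon M-\frac{t\kappa^2}{2K}.$$

Moreover, $\mathbb E\,|\ell^k(\lambda^k)-\ell^k(\mu^k)|\le t\kappa^2/K$. By the choice of $K$,

$$\mathbb E\,\max_k\ell^k(\lambda^k)\ge\mathrm{HK}-10\varepsilon M.$$

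Apply Lemma 3.4 to the best call, with one change: in the definition of $T_\tau$, round the weights of $T$ down to multiples of $\varepsilon M/n$. This preserves (3.8) and loses at most $\varepsilon M$ in (3.7). Thus $\mathbb E\,B\ge(1-O(\varepsilon))\mathrm{HK}$. Since always $B\le\phi(\lambda^\circ)\le\mathrm{HK}$, Markov's inequality gives the claimed accuracy.

We now count the operations.

*Preparation.* Minimum spanning trees take expected linear time [13]. The scale of an edge is found with $O(1)$ comparisons from a table indexed by $\lfloor nc_e/(\varepsilon^2M)\rfloor$. The lists of the second pass are maintained by hashing. Steps 1 and 3 in the proof of Proposition 2.1 take time linear in the size of the trees and lists. Because the slots are nested, one city from each occupied slot can be handed on from scale to scale; this supplies the representatives. Distances in $\Gamma$ take constant time after linear preprocessing [9]. A waiting list is scanned, and cleared of tied cities, in time $O(D)$ whenever it is touched.

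*Iterations.* The forests $F_L$ and $P_{L,j}$ are maintained by set union, where $m'$ operations on $N$ elements cost $O(m'+N\log\log N)$ [20]. Apart from its pass, an oracle call handles $n\varepsilon^{-O(1)}$ edges.

*Output.* We have $|\lambda_v^k|\le\|\lambda^k\|\,c(H)^{1/2}\le M\varepsilon^{-O(1)}$. The rounded weights of $T$ can therefore be sorted with $n\varepsilon^{-O(1)}$ buckets. Set union then gives the nested components of the forests $T_\tau$. Two traversals of this hierarchy give $y$ and $\lambda^\circ$. □

## 5. An example and an application.

**5.1. Cities on a line.** A *span method* for (1.1) starts at $\lambda=0$ and chooses every later point in the linear span of the subgradients $(\deg_T(v)-2)_{v\in V}$ returned so far. When started at zero, subgradient methods and bundle methods with the Euclidean stabilizing term are of this kind. This includes BT, however its parameter is adjusted. No such method has the property established in Theorem 1.1.

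PROPOSITION 5.1. *Let the cities be $0,1,\dots,n$, with $d(u,v)=|u-v|$ and $r=0$, so that $\mathrm{HK}=2n$. There is an absolute constant $C$ such that every point available to a span method after $k$ oracle calls satisfies $\phi(\lambda)\le n+2C^k$. This holds for every choice among minimal 1-trees. In particular, reaching $\frac34\mathrm{HK}$ takes $\Omega(\log n)$ calls.*

*Proof.* Let $\{1,\dots,n\}$ be partitioned into $N$ intervals, one of which is $\{1\}$, and let $\lambda$ be constant on each interval. We show:

(i) $\phi(\lambda)\le n+N$;

(ii) the degrees of any minimal 1-tree are constant on the intervals of a refinement with at most $CN$ members.

The assertion then follows by induction, starting from $N=2$.

*Ad* (i): Take the edge $\{0,1\}$. For $v=0,\dots,n-1$, join $v$ to $v+2$ if $v+1<n$ is the last city of its interval, and to $v+1$ otherwise. This is a 1-tree of length $n+N$. On each interval its average degree is 2, so the multipliers cancel in (1.1).

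*Ad* (ii): The edges at $r$ affect only two further cities. It thus suffices to consider a minimum spanning tree on $\{1,\dots,n\}$ for the weights $|u-v|+\lambda_u+\lambda_v$.

Fix an interval $I$ and let $\omega$ be the weight of its unit edges. Longer edges inside $I$ are not used. For $v\in I$, let $\alpha(v)$ and $\beta(v)$ be the least weights of edges from $v$ to the left and to the right of $I$, with value $\infty$ if there are none. Where finite, these functions have slopes $1$ and $-1$. Consider the cities $v$ with $v-1,v+1\in I$.

Suppose that $\alpha(v)>\omega$ and $\beta(v)>\omega$. An edge from $v$ to a city outside $I$ is then the strictly heaviest edge of a triangle through $v-1$ or $v+1$. Hence $v$ uses only unit edges. Such cities form an interval. Since the tree is connected, at most one unit edge meeting this interval is absent, so all but two of these cities have degree 2.

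Suppose that $\alpha(v)+1<\min\{\omega,\beta(v)\}$. Then $v-1$, $v$, and $v+1$ are joined to a common city on the left by edges of weight at most $\alpha(v)+1$. This excludes the unit edges at $v$. It also excludes every edge from $v$ to the right of $I$, since the corresponding edge from $v+1$ is lighter. Two edges $uv$ and $u'v$ from the left of $I$ cannot both be used, because the path $u,v-1,u'$ has a smaller maximal weight. Thus $v$ has degree 1. These cities again form an interval. The same holds with $\alpha$ and $\beta$ exchanged.

Every remaining city has $\omega-1\le\min\{\alpha(v),\beta(v)\}\le\omega$, or finite values with $|\alpha(v)-\beta(v)|\le1$. There are $O(1)$ such cities in $I$. □

**5.2. Tours from a bounded number of passes.** The fractional tour of Theorem 1.1 can replace the instance in later computations.

COROLLARY 5.2. *For $0<\varepsilon\le\frac12$, one can compute deterministically, with $\varepsilon^{-O(1)}$ passes and $n\varepsilon^{-O(1)}$ storage, a graph on $V$ with $n\varepsilon^{-O(1)}$ edges whose distances dominate $d$ and whose Held–Karp bound is at most $(1+\varepsilon)\mathrm{HK}$. From this graph alone one obtains, in polynomial time, a tour of $d$-length at most $\frac32(1+\varepsilon)\mathrm{HK}$.*

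*Proof.* Take the support of the fractional tour. The bound on its Held–Karp value follows from (1.2). By Wolsey's analysis [21], Christofides' algorithm finds in any metric a tour of length at most $\frac32$ times the Held–Karp bound. Apply it to the shortest path metric of the support. The tour does not become longer when it is measured by $d$. □

The ratio of the optimal metric tour length to HK is bounded by an absolute constant smaller than $\frac32$ [14]. For a sufficiently small fixed $\varepsilon$, Theorem 1.1 therefore estimates the optimal tour length within a factor smaller than $\frac32$, with a constant number of passes and $O(n)$ stored numbers.
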